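# Lower Bounds for Computing the Sparsest Solution of a Linear Complementarity Problem with a Sparse Z-Matrix in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a feasible linear complementarity problem whose Z-matrix has at most Δ entries per column, the elimination method of Li, Huang and Dai finds a sparsest solution in $\mathcal O(\mu^3+\Delta\mu^2)$ operations, where μ is the size of its support. We prove two unconditional lower bounds for finding this support. They hold for randomized algebraic computation trees that may read any entry of the data, on matrices whose order is polynomially larger than μ and Δ. The first bound is $\Omega(\Delta\mu^2)$ for $\Delta\ge\mu$, which matches the elimination method. In particular, for $\Delta=\mu$ its cubic cost cannot be lowered, even by fast matrix multiplication. The second bound is $\Omega(\mu^{3/2}/\log\mu)$ for symmetric matrices arbitrarily close to the identity with at most five off-diagonal entries per row.

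**Key words:** *linear complementarity problem, Z-matrix, sparsest solution, algebraic computation tree, lower bound*

**Mathematics Subject Classification:** *90C33, 68Q17, 65Y20*

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the *linear complementarity problem* LCP$(A,\mathbf q)$ asks for a vector $\mathbf x$ with

$$\mathbf x\ge \mathbf 0,\qquad \mathbf w:=A\mathbf x+\mathbf q\ge \mathbf 0,\qquad \mathbf x^\top\mathbf w=0 .$$

We call $\mathbf w$ the slack. If $A$ is a Z-matrix and the inequalities are consistent, they have a least solution. It solves the LCP and is a sparsest solution [7, 8].

Chandrasekaran [6] computed this solution by repeatedly enlarging a set of pivot indices. Li, Huang and Dai [12] showed that one incremental Gaussian elimination suffices, and obtained the bound $\mathcal O(\mu^3)$ in terms of the support size μ alone. This counts the eliminations. Evaluating the slacks adds $\mathcal O(\Delta\mu^2)$ operations if each column has at most Δ entries. Martínez-Rubio, Wirth and Pokutta [13] obtained a bound of the same form for symmetric M-matrices, motivated by $\ell_1$-regularized PageRank. Faster local methods for approximating that problem are given by Cui, Wei and Yang [9].

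One might expect the exponent 3 to be reducible. Once the support is known, the linear system can be solved in $\mathcal O(\mu^{2.81})$ operations [15]. Fast matrix multiplication also speeds up adaptive updates of an inverse [5], and Gast, Gaujal and Khun [11] used it to make a related pivoting method subcubic. We know of no published lower bound that applies to all algorithms and exceeds the cost of reading the support columns.

We prove the following results for randomized algebraic computation trees with unrestricted access to the data.

(i) For $\Delta\ge\mu$, finding the support requires $\Omega(\Delta\mu^2)$ operations on nonsingular M-matrices of order $\mathcal O(\mu\Delta^4)$. Thus, in this range, the method of [12] has the best possible bound independent of $n$, up to a constant factor.

(ii) Finding the support requires $\Omega(\mu^{3/2}/\log\mu)$ operations on symmetric M-matrices of order $\mathcal O(\mu^4)$ with unit diagonal and at most five arbitrarily small off-diagonal entries per row. Here the support columns contain only $\mathcal O(\mu)$ entries.

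The proofs use several earlier ideas. Counting algebraically independent quantities in a preprocessed matrix-vector product goes back to Winograd [16]; see also Abelson [2] and, for dynamic problems, Frandsen, Hansen and Miltersen [10]. Charging an interval of time for the older values it uses is in the spirit of Pătraşcu and Demaine [14]. Using the answer to a subproblem as the address of further data resembles the cheat sheets of [1]. Our constructions make a single static LCP enforce such an online computation. A hierarchy of noise scales then shows that locating a negative slack costs a constant fraction of computing all slacks.

Section 2 fixes the model, and Section 3 proves a general lower bound for instances built in stages. Sections 4 and 5 derive (i) and (ii), and Section 6 discusses their scope.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use subscripts for subvectors and submatrices.

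**Definition 2.1** ([4, 8])**.** A *Z-matrix* is a square matrix with no positive off-diagonal entry. It is a *nonsingular M-matrix* if all its principal minors are positive.

For a nonsingular M-matrix, the LCP has exactly one solution, and the inverse also has positive principal minors. Our matrices have the form $A=I-P$, where $P\ge0$ has zero diagonal. Such a matrix is a nonsingular M-matrix exactly when the spectral radius satisfies $\rho(P)<1$ [4]. We regard $P_{ji}$ as the weight of an arc $i\to j$. The LCP then reads

$$x_j=\max\Big\{0,\ \sum_iP_{ji}x_i-q_j\Big\},\qquad j\in[n].\tag{2.1}$$

An instance is *strict with support $S$* if $A$ is a nonsingular M-matrix, $\mathbf x_S=-A_{SS}^{-1}\mathbf q_S>\mathbf 0$, and all slacks outside $S$ are positive. These are open conditions, so they survive small perturbations that keep $P\ge0$, uniformly on compact families.

**Definition 2.2** (cf. [3])**.** Fix a *pattern* $\mathcal P\subseteq[n]^2$, outside which $A$ vanishes, and the set $\Upsilon=\{i:q_i<0\}$. The *inputs* are the numbers $a_{ij}$ with $(i,j)\in\mathcal P$ and the numbers $q_i$.

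Each step of an *algebraic computation tree* reads an input, loads a real constant, applies one of $+,-,\times,/$ to two earlier values, or branches on the sign of an earlier value. We put $a/0:=0$. Each leaf is labelled by a subset of $[n]$.

A *randomized algorithm of cost $T$* is a probability distribution on finitely many such trees of depth at most $T$. It *succeeds* if the label reached is the support of the least solution.

The trees may depend arbitrarily on $\mathcal P$ and Υ, so all work with indices is free. The definition also covers programs with coin flips, expected cost $T$ and error probability at most $1/3$. Stopped after $3T$ steps, they succeed with probability at least $1/3$.

**Proposition 2.3.** *Let $A$ be a Z-matrix whose pattern has at most Δ positions per column, and let the LCP be feasible. Given Υ, its least solution can be found deterministically in $\mathcal O(\mu^3+\Delta\mu^2)$ operations, reading $\mathcal O(\Delta\mu)$ inputs.*

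*Proof.* Algorithm 3.13 of [12] starts from $S=\Upsilon$, solves $A_{SS}\mathbf x_S=-\mathbf q_S$, adds an index with negative slack, and repeats. By [12, Theorems 3.7 and 3.11], $S$ stays inside the support and the method ends at the least solution. Bordering a triangular factorization and solving the system costs $\mathcal O(\mu^2)$ per index. Evaluating the slacks in the rows that meet the columns in $S$ costs $\mathcal O(\Delta\mu)$ per index. All other slacks equal $q_i\ge0$. □

We also use the Jacobian criterion: the transcendence degree of a family of real rational functions equals the generic rank of its Jacobian matrix.

## 3 A Lower Bound for Instances Built in Stages

In this section, we give conditions under which an algorithm must solve many expensive subproblems one after another. We begin with a continuity lemma.

**Lemma 3.1.** *Let $\varphi:\mathbb R^D\to\mathbb R^a$, $\psi:\mathbb R^D\to\mathbb R$ and $\chi:\mathbb R^D\to\mathbb R^m$ be rational, with ψ transcendental over $\mathbb R(\varphi)$. Let $p\ge0$ be integrable, and let ζ be a random vector with a density on $\mathbb R^m$, where $m=0$ is allowed. For Borel sets $E$, put*

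$$\nu_s(E)=\int p(\xi)\,\Pr\big[(\varphi(\xi),\ \psi(\xi)-s,\ \chi(\xi)-\zeta)\in E\big]\,d\xi .$$

*Then $\sup_E|\nu_s(E)-\nu_0(E)|\to0$ as $s\to0$.*

*Proof.* By the Jacobian criterion, there is a rational vector field $V$ with $D\varphi\cdot V=0$ and $D\psi\cdot V=-1$. All these maps are smooth on an open set $O$ of full measure. By approximation in $L^1$, we may assume that $p$ is continuous with compact support in $O$.

For small $|s|$, the flow $\Phi_s$ of $V$ is defined near this support and satisfies $\varphi\circ\Phi_s=\varphi$ and $\psi\circ\Phi_s=\psi-s$. Define $\nu'_s$ like $\nu_s$, with $\chi\circ\Phi_s$ in place of χ.

Translation is continuous in $L^1$, and $\chi\circ\Phi_s\to\chi$ uniformly on the support of $p$. Since ζ has a density, $\sup_E|\nu_s(E)-\nu_s'(E)|\to0$. On the other hand, $\nu'_s$ is $\nu_0$ with $p$ replaced by its push-forward under $\Phi_s$, and this push-forward tends to $p$ in $L^1$. □

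Fix integers $d\ge200$ and $k,R\in[d]$, and put $K=\lfloor kd/400\rfloor$. Let $J$ be the disjoint union of sets $J_1,J_2,J_3$ of size $d$. An *address* is a triple $\alpha\in J_1\times J_2\times J_3$, also regarded as a subset of $J$. Suppose that we are given pairwise disjoint nonempty sets of inputs, called *blocks*: a block $B_0$, and a block $B(t,\alpha)$ for each $t\in[R]$ and each address α.

**Definition 3.2.** A *staged construction* produces random instances $X^0,\dots,X^R$ and addresses $\alpha_1,\dots,\alpha_R$. Write $B_t=B(t,\alpha_t)$. Stage $t$ turns $X^{t-1}$ into $X^t$ by changing only $B_{t-1}$. We require (C1)–(C3) for each $t$, conditionally on each *history* $(\alpha_1,\dots,\alpha_{t-1})$, and also (C4).

**(C1)** $X^{t-1}$ is a rational function of a vector $\mathbf y$ that is uniform on a box. The stage specifies $F\subseteq J$ with $|F\cap J_i|\ge d/2$ for each $i$, and draws an independent vector $\mathbf u$ uniformly from a box. It specifies rational functions $z(\mathbf y,\mathbf u)>0$ and $\mathbf g=(g_j(\mathbf y,\mathbf u))_{j\in F}$. All these functions are regular on the boxes.

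**(C2)** For some $\mathbf u^1,\dots,\mathbf u^k$, the Jacobian of $\mathbf y\mapsto(\mathbf g(\mathbf y,\mathbf u^1),\dots,\mathbf g(\mathbf y,\mathbf u^k))$ has rank at least $k(|F|-d/100)$ at some point.

**(C3)** There is $\bar\varepsilon>0$ such that, for any *scales* $\varepsilon_j\ (j\in F)$ and η in $(0,\bar\varepsilon]$, the stage can be completed as follows. Independently of $(\mathbf y,\mathbf u)$, draw $\alpha_t$ uniformly from the addresses contained in $F$. Put $\delta_j=-\eta$ for $j\in\alpha_t$, and draw the other $\delta_j$ independently and uniformly from $[\varepsilon_j,2\varepsilon_j]$. Fill $B_{t-1}$ with polynomials in $\mathbf u$, $1/z$ and $\mathbf g-\boldsymbol\delta$. Their coefficients may depend on the history and the scales, but not on $\alpha_t$.

**(C4)** A fixed map recovers $\alpha_R$ from the support of the least solution of $X^R$.

The first requirement in (C1) passes automatically to the next stage, on appending $\mathbf u$ and the $\delta_j$ with $j\notin\alpha_t$ to $\mathbf y$.

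In the next two lemmas, we fix a stage and a history and number $F$ as $1,\dots,N$.

**Lemma 3.3.** *Let $\mathbf f$ be a list of at most $2K$ rational functions of $\mathbf y$. Call $j$ exposed if $g_j$ is algebraic over $\mathbb R(\mathbf f,\mathbf u,z,g_{j+1},\dots,g_N)$. Then at most $d/50$ indices are exposed.*

*Proof.* Let $r$ be the transcendence degree of $\mathbf g$ over $\mathbb R(\mathbf f,\mathbf u)$. Treat $\mathbf u^1,\dots,\mathbf u^k$ as indeterminates. Adjoining $\mathbf f$ and then each $\mathbf g(\mathbf y,\mathbf u^i)$ to $\mathbb R(\mathbf u^1,\dots,\mathbf u^k)$ raises the transcendence degree by at most $2K+kr$. Hence (C2) gives $r\ge N-d/100-2K/k$.

The number of unexposed indices is the transcendence degree of $\mathbf g$ over $\mathbb R(\mathbf f,\mathbf u,z)$, which is at least $r-1$. Finally, $2K/k\le d/200$ and $1\le d/200$. □

The *cut path* of a tree at stage $t$ is its path on $X^t$, stopped $K$ steps after its first reading from $B_{t-1}$. It is the whole path if there is no such reading or the path ends earlier. We note that

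$$\frac{RK/2}{(d/2)^3}\le\frac1{100}.\tag{3.1}$$

**Lemma 3.4.** *Given finitely many trees of depth at most $RK/2$, the scales of stage $t$ can be chosen so that, for each tree, the cut path reads from $B_t$ with probability at most $6/100$.*

*Proof.* The argument has three parts.

*Part 1: the information used on a path.* Consider a possible cut path π, and let π′ be its part before the first reading from $B_{t-1}$. The run follows π′ exactly when $\mathbf y$ lies in a certain set $Y_\pi$, which does not depend on the choices in stage $t$. We may ignore paths for which $Y_\pi$ has measure zero. By induction along π′, each computed value agrees almost everywhere on $Y_\pi$ with a rational function of $\mathbf y$.

Let $\mathbf f_\pi$ list the values from π′ that are used later on π, together with the inputs outside $B_{t-1}$ that are read later on π. This list has at most $2K$ members. By (C3), up to a null set, the run follows π exactly when $\mathbf y\in Y_\pi$ and $(\mathbf f_\pi,\mathbf u,z,\mathbf g-\boldsymbol\delta)$ lies in a certain Borel set. This set does not depend on $\alpha_t$. Let $E_\pi$ be the set of indices exposed for $\mathbf f_\pi$.

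*Part 2: the scales.* Let $m$ bound the number of possible cut paths in each tree, and put $\beta=1/(600m)$. We choose $\varepsilon_1,\dots,\varepsilon_N$ in this order. For $j\notin E_\pi$, apply Lemma 3.1 with

$$\varphi=(\mathbf f_\pi,\mathbf u,z,g_{j+1},\dots,g_N),\qquad\psi=g_j,\qquad\chi=(g_1,\dots,g_{j-1}).$$

Here ζ is uniform on $\prod_{i<j}[\varepsilon_i,2\varepsilon_i]$, and $p$ is the density of $(\mathbf y,\mathbf u)$ restricted to $\mathbf y\in Y_\pi$. Take $\varepsilon_j\le\bar\varepsilon$ so small that $\sup_E|\nu_s(E)-\nu_0(E)|\le\beta$ for $|s|\le2\varepsilon_j$, for all of the finitely many relevant trees and paths. Finally, put $\eta=\min_j\varepsilon_j$.

*Part 3: comparison.* Let $p_\alpha(\pi)$ be the probability of π given $\alpha_t=\alpha$. Let $p_0(\pi)$ be its probability when every $\delta_j$ is instead uniform on $[\varepsilon_j,2\varepsilon_j]$.

Suppose that $\alpha\cap E_\pi=\emptyset$. Pass from $p_0$ to $p_\alpha$ by replacing $\delta_j$ with $-\eta$ for the three indices $j\in\alpha$, largest first. At each replacement, the $\delta_i$ with $i<j$ still have the law of ζ, and we may condition on those with $i>j$. The probabilities before and after the replacement are both within β of the probability for $\delta_j=0$. Hence $p_\alpha(\pi)\ge p_0(\pi)-6\beta$.

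For fixed π, a uniform address in $F$ meets $E_\pi$ with probability at most $(d/50)/(d/2)=4/100$, by Lemma 3.3. By (3.1), π reads from $B(t,\alpha)$ for at most a fraction $1/100$ of these addresses. Thus the cut path avoids $B_t$ with probability at least

$$\frac{95}{100}\sum_\pi p_0(\pi)-6\beta m=\frac{94}{100}.\qquad\square$$

**Theorem 3.5.** *Suppose that a staged construction is given. Every randomized algorithm of cost $T\le RK/2-1$ succeeds with probability less than $1/4$ on some instance $X^R$ of the construction.*

*Proof.* At each leaf, append one step that reads from $B(R,\alpha)$, where α is obtained from the label by the map in (C4). Choose the scales by Lemma 3.4, stage by stage and for each history.

Fix one of the trees. Let $\tau_t$ be the first step at which its run on $X^R$ reads from $B_t\cup\dots\cup B_R$, with $\tau_t=\infty$ if there is none. Then $\tau_0\le\dots\le\tau_R$. Call stage $t$ *short* if $\tau_t<\infty$ and $\tau_t\le\tau_{t-1}+K$.

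The instances $X^t$ and $X^R$ agree outside $B_t\cup\dots\cup B_R$, so their paths agree up to step $\tau_t$. If stage $t$ is short, its cut path therefore reads from some $B_s$ with $s\ge t$. The case $s=t$ has probability at most $6/100$. For $s>t$, the address $\alpha_s$ is uniform on at least $(d/2)^3$ values, conditionally on all earlier stages. Each step reads from at most one block, so by (3.1) these cases have total probability at most $1/100$.

Thus the expected number of short stages is at most $7R/100$. Success implies $\tau_R\le RK/2$, and hence that at least $R/2$ stages are short. By Markov's inequality, the success probability is at most $14/100$. Averaging over the trees and then fixing an instance proves the claim. □

## 4 A Tight Bound for Matrices with Sparse Columns

In this section, we build a staged construction in which each stage requires the signs of a new matrix-vector product.

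Let $d\ge\max\{200,2k\}$ and $R=k$. The *prefixes* of an address $\alpha=(j_1,j_2,j_3)$ are $\emptyset$, $(j_1)$, $(j_1,j_2)$ and α. Its *segments* are $(j_1)$, $(j_2)$, $(j_3)$, $(j_1,j_2)$, $(j_2,j_3)$ and α. Fix any address $\alpha_0$. The indices of the LCP are:

- a set $H$ of $k$ *hubs*, and a *source* $c(0,\alpha_0)$, all with $q=-1$;
- the *tests* $j\in J$, with $q=1$;
- *relays* $r(t,j,\omega)$ for $t\in[k]$, $j\in J$ and all prefixes ω of addresses, with $q=1$;
- *gates* $c(t,\omega)$ for $t\in[k]$ and all segments ω of addresses, with $q=3$.

The source and the gates $c(t,\alpha)$ with α a full address are called *keys*. The pattern consists of the diagonal and the following arcs, whenever both ends exist.

| Arc | Weight in $X^0$ |
|---|---|
| $h\to j$, for $h\in H$ and $j\in J$ | $M_{jh}$ |
| $j\to r(t,j,\emptyset)$ | 1 |
| $r(t,j,\omega)\to r(t,j,\omega')$, where ω′ extends ω by one letter | 1 |
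| $r(t,j,\alpha)\to c(t,(j))$ | 0 |
| $c(t,\omega)\to c(t,\omega')$, where ω′ extends ω by one letter at either end | 2 |
| $c(t,\alpha)\to$ each hub, each test, and each $r(t+1,j,\omega)$ with ω a prefix of α | 0 |

The $M_{jh}$ are independent and uniform on $[0,1/(2k)]$. Every column has at most $k+15d+1\le16d$ positions, and $n=\mathcal O(kd^4)$. The block $B(t,\alpha)$ consists of the entries for the arcs leaving $c(t,\alpha)$ and those leaving the relays $r(t+1,j,\alpha)$, $j\in J$. We put $B_0=B(0,\alpha_0)$.

Let $S_t$ consist of the hubs, the source and, for each $\tau\in[t]$:

- the three tests in $\alpha_\tau$;
- the twelve relays $r(\tau,j,\omega)$ with $j\in\alpha_\tau$ and ω a prefix of $\alpha_{\tau-1}$;
- the six gates $c(\tau,\omega)$ with ω a segment of $\alpha_\tau$.

**Procedure 1** (stage $t$)**.** Suppose that $X^{t-1}$ is strict with support $S=S_{t-1}$ throughout its box. Put $p_t=c(t-1,\alpha_{t-1})$ and $F=J\setminus(\alpha_1\cup\dots\cup\alpha_{t-1})$.

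**(S1)** Give the arcs $p_t\to h$ the weights $u_h$, with $\mathbf u$ uniform on $[0,\sigma]^H$. Choose $\sigma>0$ so small that all resulting instances are strict with support $S$. Let $\bar{\mathbf x}$ be the resulting solution, put $z=\bar x_{p_t}$, and let $g_j$ be the slack of test $j\in F$. Choose $\bar\varepsilon\in(0,1)$ so that every slack outside $S$ exceeds $2\bar\varepsilon$ throughout the boxes.

**(S2)** Draw $\alpha_t$ and $\boldsymbol\delta$ as in (C3). For all $j\in F$ and all prefixes ω of $\alpha_{t-1}$, assign the weights

$$p_t\to j:\ \frac{g_j-\delta_j}{z},\qquad p_t\to r(t,j,\omega):\ \frac{1-\eta/5}{z},\qquad r(t,j,\alpha_{t-1})\to c(t,(j)):\ \frac{20}{\eta}.$$

The weights in (S2) are positive, and the procedure changes only $B_{t-1}$. The relays serve to keep the scale η inside this block.

**Lemma 4.1.** *For $0\le t\le k$, the instance $X^t$ is strict with support $S_t$.*

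*Proof.* In $X^0$, the arcs of positive weight form an acyclic graph. The hubs and the source have value 1, and every other index has slack at least $1/2$.

For the induction step, let $Q$ consist of the tests in $F$, all their relays, and all gates whose segment meets $F$. This set is disjoint from $S$. Every key in $Q$ has only zero outgoing weights. Therefore no arc of positive weight leaves $Q$, and those inside $Q$ form an acyclic graph.

All arcs changed in (S2) end in $Q$. Hence $P$ is block triangular, with one nilpotent block and one block unchanged by (S2), so $\rho(P)<1$. The values and slacks outside $Q$ are those obtained in (S1). Inside $Q$ we evaluate (2.1) in topological order.

For a test $j\in F$, the second argument of the maximum is $-\delta_j$. So the tests in $\alpha_t$ have value η, and the others have positive slack. For $\tau\ne t$, a relay $r(\tau,j,\emptyset)$ with $j\in F$ receives an additional input of at most η, which is less than its slack. Thus no relay or gate in these layers changes value.

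In layer $t$, let $j\in\alpha_t$. Its relays along the prefixes of $\alpha_{t-1}$ have values $4\eta/5$, $3\eta/5$, $2\eta/5$ and $\eta/5$. Hence $c(t,(j))$ has value $4-3=1$. For $j\in F\setminus\alpha_t$, the corresponding relays have slack $\eta/5$, and $c(t,(j))$ has slack 3. All remaining relays of the layer have slack at least $1-\eta$.

A gate with a longer segment has exactly two predecessors. It has value 1 if both have value 1, and slack at least 1 otherwise. The positive gates of layer $t$ are therefore those of the segments of $\alpha_t$. □

**Lemma 4.2.** *Procedure 1 is a staged construction.*

*Proof.* Conditions (C1) and (C3) follow from the procedure and from $\bar{\mathbf x}_S=-A_{SS}^{-1}\mathbf q_S$, with $A$ as in (S1). Condition (C4) holds because $c(k,\alpha_k)$ is the only key of layer $k$ in $S_k$. It remains to verify (C2).

For $j\in F$ and $\tau<t$, let $b_j^\tau$ be the weight of $p_\tau\to j$. Then

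$$g_j=1-\sum_{h\in H}M_{jh}\bar x_h-\sum_{\tau<t}b_j^\tau\,\bar x_{p_\tau}.\tag{4.1}$$

Use superscripts for the quantities of earlier stages. By induction on the stages, $A_{SS}$ and the $z^\tau$ do not involve the coordinates $M_{jh}$ and $\delta_j^\tau$ with $j\in F$. Neither, then, does $\bar{\mathbf x}$. The relations $\delta_j^\tau=g_j^\tau-z^\tau b_j^\tau$ are triangular in τ. We may therefore replace these $\delta_j^\tau$ by the $b_j^\tau$ as coordinates, without changing any Jacobian rank.

In the new coordinates, (4.1) shows that for $j,j'\in F$ the derivative $\partial g_j/\partial M_{j'h}$ equals $-\bar x_h$ if $j=j'$, and zero otherwise.

Fix $\mathbf y$. The derivative of $\mathbf u\mapsto\bar{\mathbf x}_H$ at $\mathbf 0$ is $z\,(A_{SS}^{-1})_{HH}$, which is nonsingular. The image of $[0,\sigma]^H$ thus has interior points and contains a basis of $\mathbb R^k$. For the corresponding $\mathbf u^1,\dots,\mathbf u^k$, the Jacobian in (C2) has rank $k|F|$. □

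**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large μ and all $\Delta\ge\mu$, there are a vector $\mathbf q$ and a pattern of order $\mathcal O(\mu\Delta^4)$, with at most Δ positions per column, for which the following holds. If a randomized algorithm succeeds with probability at least $1/4$ for every nonsingular M-matrix with this pattern whose solution has at most μ nonzero entries, then its cost is at least $c\Delta\mu^2$.*

*Proof.* Take $k=\lfloor\mu/32\rfloor$ and $d=\lfloor\Delta/16\rfloor\ge2k$. By Lemma 4.1, the support has $22k+1\le\mu$ elements. By Lemma 4.2 and Theorem 3.5, the cost exceeds $\frac k2\lfloor kd/400\rfloor-1$. □

Together with Proposition 2.3, this determines the complexity.

**Corollary 4.4.** *Consider feasible LCPs of arbitrary order with a Z-matrix, at most Δ positions per column and a least solution with at most μ nonzero entries. For $\Delta\ge\mu$, the worst-case cost of finding the support in the model of Definition 2.2 is $\Theta(\Delta\mu^2)$, with or without randomization. For $\Delta=\mu$ it is $\Theta(\mu^3)$.*

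**Remark 4.5.** For $\Delta=\mu$, it suffices to read $\mathcal O(\mu^2)$ inputs. Given the support of one of the hard instances, its solution can be computed and verified in $\mathcal O(\mu^{2.81})$ operations [15]. The cubic cost is therefore the cost of finding the support.

## 5 A Superlinear Bound for Symmetric Matrices of Bounded Degree

In this section, we apply Theorem 3.5 to symmetric matrices close to the identity. Fix $\vartheta\in(0,1/10]$. Our matrices will have unit diagonal and at most five off-diagonal positions per row, with entries in $[-\vartheta,0]$. They are therefore nonsingular M-matrices.

Let $d=2^b$ be large, and put

$$N=3d,\qquad L=3b,\qquad k=\lfloor d/100\rfloor,\qquad R=\lfloor d/b\rfloor .$$

Number $J$ as $[N]$. Label each $J_i$ by the binary words of length $b$, so that addresses become binary words of length $L$.

The *core* has the indices $(i,j)\in[N]^2$, all with $q=-1$. Join $(i,j)$ to $(i,j+1)$ with weight ϑ. For $i<j$, join $(i,j)$ to $(j,i)$ with weight $M_{ij}$, where the $M_{ij}$ are independent and uniform on $[0,\vartheta]$. In $X^0$ all other indices have $q=1$ and all other weights vanish. Thus $X^0$ is strict, and its support is the core.

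Given the history, the matrix will always depend only on $M$. We maintain a list of $N$ indices of the support $S$, called *ports*. Let $G$ be the principal submatrix of $A_{SS}^{-1}$ on the ports. We call the ports *faithful* if the derivative of $M\mapsto G$ at $M=0$ is injective. This derivative is

$$\dot M\mapsto Z^\top\dot P Z,\tag{5.1}$$

where $\dot P$ is the corresponding change of the core weights, and $Z$ is the submatrix of $A_{SS}^{-1}$ with core rows and port columns.

The initial ports are the indices $(i,N)$. At $M=0$, column $i$ of $Z$ is positive on the path $\{(i,j):j\in[N]\}$ and zero elsewhere. So $\dot G_{ij}$ is a positive multiple of $\dot M_{ij}$ for $i<j$, and these ports are faithful.

A *network* is an ordered list of unused indices with rules

$$x_v=\max\Big\{0,\ \sum_ip_{vi}x_i-\theta_v\Big\},\tag{5.2}$$

where the $p_{vi}\ge0$ are constants and $i$ ranges over the ports and the earlier indices of the list. Let $\ell(v)$ be the position of $v$ in the list, and put $\ell=0$ on all other indices. To *attach* the network with parameter $\gamma>0$, set

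$$a_{vi}=a_{iv}=-\gamma^{\ell(v)-\ell(i)}p_{vi},\qquad q_v=\gamma^{\ell(v)}\theta_v .$$

**Lemma 5.1.** *Consider a compact family of such instances, strict with support $S$ and with faithful ports, and a network whose thresholds $\theta_v$ vary continuously. Evaluate (5.2) at the solutions of these instances. Suppose that the second argument of the maximum is always positive on a fixed set $S'$ and always negative on the rest of the network. Suppose also that the values at $N$ indices of $S'$ have a nonsingular Jacobian Λ with respect to the port values.*

*Then, for all small γ, attaching the network gives strict instances with support $S\cup S'$. These $N$ indices are faithful ports, and the new off-diagonal entries lie in $[-\vartheta,0]$.*

*Proof.* The new off-diagonal entries are $\mathcal O(\gamma)$. Let $(A',\mathbf q')$ be the new instance and $\Gamma=\operatorname{diag}(\gamma^{\ell(v)})$. Passing to $(\Gamma^{-1}A'\Gamma,\Gamma^{-1}\mathbf q')$ preserves strictness and the support.

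The rescaled instance has thresholds $\theta_v$, weights $p_{vi}$ on the arcs $i\to v$, and weights $\gamma^{2(\ell(v)-\ell(i))}p_{vi}$ on the reverse arcs. As $\gamma\to0$, it tends to the block triangular instance formed by the old instance and (5.2). This limit is strict with support $S\cup S'$, so the same holds for small γ.

The inverses on $S\cup S'$ converge as well. Let $Z'$ be the new matrix in (5.1), and let $\Gamma_0$ be the restriction of Γ to the new ports. Then $\Gamma_0^{-1}Z'^\top\to\Lambda Z^\top$. After multiplication by $\Gamma_0^{-1}$ on both sides, the new map (5.1) therefore tends to the injective map $\dot M\mapsto\Lambda Z^\top\dot PZ\Lambda^\top$. Injectivity is an open condition. □

On values in $\{0,1\}$ we use the rules

$$\mathrm{COPY}(x)=\max\{0,2x-1\},$$
$$\mathrm{OR}(x,x')=\max\{0,2x+2x'-1\},\qquad\mathrm{AND}(x,x')=\max\{0,2x+2x'-3\}.$$

We apply OR only when at most one argument equals 1. The second arguments of these maxima are then never zero.

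Besides the core, the pattern has a *module* $(t,\alpha)$ for every $t\in[R]$ and every address α, and one module $(0,\alpha_0)$. For each $j\in J$, a module contains a *collector*: a complete binary tree of depth $L$ with root $v(j,\emptyset)$ and leaves labelled by addresses. Each module also contains the indices and edges of the network in (S3) below.

Leaf α′ of the $j$-th collector in module $(t,\alpha)$ is joined to the index $v(j,\alpha)$ of module $(t-1,\alpha')$, if that module exists. In module $(0,\alpha_0)$, one leaf of the $j$-th collector is joined to $(j,N)$. The block of a module consists of its entries of $\mathbf q$, the entries for its internal edges, and those for its edges to the preceding layer or the core.

**Procedure 2** (stage $t$)**.** Work in module $(t-1,\alpha_{t-1})$, with $F=J$ and $z=1$.

**(S1)** The $j$-th current port is adjacent to a leaf of the $j$-th collector. Attach the paths from these leaves to the roots, with weights 1 and thresholds 0. By Lemma 5.1 with $\Lambda=I$, the roots $v(j,\emptyset)$ become faithful ports.

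**(S2)** Replace the zero entries of $\mathbf q$ at these ports by $\mathbf u$, uniform on $[0,\sigma]^N$. Choose σ small enough to preserve strictness and the support. Let $-g_j$ be the resulting value at port $j$. Choose positive constants $\bar\varepsilon$ and $C$ with $\bar\varepsilon<-g_j<C$ throughout the boxes.

**(S3)** Draw $\alpha_t$ and $\boldsymbol\delta$ as in (C3), and attach the following network.

(a) For each $j$, a test has weight $1/\eta$ from port $j$ and threshold $(\delta_j-g_j)/\eta$. It is followed by a chain of $b$ COPY rules.

(b) For $i\in[L]$ and $e\in\{0,1\}$, a chain of OR rules combines the tests in $J_{\lceil i/b\rceil}$ whose labels put the bit $e$ in position $i$ of an address. Each use of a test takes a different one of its copies. The last index of the chain is called $s(i,e,\emptyset)$.

(c) For each word $\omega e$ of length at most $L$, in order of length, a chain of $N+2L$ COPY rules starts from $s(|\omega|+1,e,\omega)$. Let $\lambda_1,\lambda_2,\dots$ be its values. For $j\in[N]$, put
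$$x_{v(j,\omega e)}=\max\{0,\ x_{v(j,\omega)}+C\lambda_j-C\}.$$
Each $s(i,e',\omega e)$ is the AND of $s(i,e',\omega)$ and a separate one of the last $2L$ members of the chain.

The order of the network is fixed, and γ is chosen small enough for all values of $\alpha_t$ at once. The new ports are the indices $v(j,\alpha_t)$.

**Lemma 5.2.** *For large $d$, Procedure 2 is a staged construction. Its pattern has order $\mathcal O(d^8)$ and at most five off-diagonal positions per row. The set Υ is always the core, and the final support has $\mathcal O(d^2)$ elements.*

*Proof.* We first check that Lemma 5.1 applies in (S3). The second argument of the maximum for test $j$ is $-\delta_j/\eta$, which equals 1 for $j\in\alpha_t$ and is negative otherwise. Hence $s(i,e,\emptyset)$ has value 1 if bit $i$ of $\alpha_t$ is $e$, and value 0 otherwise.

By induction on the length, the chain belonging to a word has value 1 if the word is a prefix of $\alpha_t$, and value 0 otherwise. At prefixes of $\alpha_t$, the indices $v$ and $s$ repeat their values at the empty word. At other words they vanish. Since the port values lie in $(0,C)$, no second argument of a maximum is zero.

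Now perturb the port values, keeping the thresholds fixed. In a chain of value 1 we have $\lambda_j-1=2^{j-1}(\lambda_1-1)$. So the value at $v(j,\alpha_t)$ is the value at port $j$ plus $2^{j-1}$ times an affine function of the port values. This function is the same for all $j$, and its gradient $\mathbf c$ is nonnegative. Thus $\Lambda=I+\mathbf a\mathbf c^\top$ with $a_j=2^{j-1}$, and $\det\Lambda=1+\mathbf c^\top\mathbf a>0$. Lemma 5.1 applies.

Conditions (C1) and (C3) now follow from the procedure. The last ports identify $\alpha_R$, which gives (C4).

For (C2), note that in (S2)

$$\mathbf g(\mathbf y,\mathbf u)=\mathbf g(\mathbf y,\mathbf 0)+G\mathbf u .$$

Take the $k$ points $\mathbf 0,\sigma\mathbf e_1,\dots,\sigma\mathbf e_{k-1}$, where the $\mathbf e_i$ are unit vectors. The rank in (C2) is at least the rank of the derivative of the first $k-1$ columns of $G$. By faithfulness, the derivative of $G$ at $M=0$ has an image of codimension $N$ in the symmetric matrices. The first $k-1$ columns of a symmetric matrix contain at least $(k-1)N-k^2/2$ independent entries. The rank is therefore at least

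$$kN-2N-k^2/2\ \ge\ k(N-d/100),$$

provided that $1200\le k\le d/100$.

Orient the edges of the modules in the direction of evaluation. Each index then has at most two predecessors and three successors, and core indices have degree at most three. There are $\mathcal O(Rd^3)$ modules, each of size $\mathcal O(d^4)$. All thresholds and all entries of $\mathbf u$ are nonnegative, so Υ is the core. Finally, each stage adds $\mathcal O(L(N+L))=\mathcal O(db)$ indices to the support, whose final size is $N^2+\mathcal O(Rdb)=\mathcal O(d^2)$. □

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large μ, there are a set Υ and a symmetric pattern of order $\mathcal O(\mu^4)$, with at most five off-diagonal positions per row, for which the following holds for every $\vartheta\in(0,1/10]$. Consider the instances with this pattern and this Υ in which $A$ is symmetric, has unit diagonal and off-diagonal entries in $[-\vartheta,0]$, and the solution has at most μ nonzero entries. Every randomized algorithm that succeeds on each of them with probability at least $1/4$ has cost at least $c\mu^{3/2}/\log\mu$.*

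*Proof.* By Lemma 5.2, the support has at most $C_0d^2$ elements for an absolute constant $C_0$. Let $d$ be the largest power of two with $C_0d^2\le\mu$. By Theorem 3.5, the cost exceeds $RK/2-1=\Omega(d^3/\log d)$. □

**Remark 5.4.** These instances are easy to approximate. Starting from zero, the iteration of (2.1) increases monotonically, stays inside the support, and contracts the maximum norm of the error by a factor $5\vartheta\le1/2$. Relative accuracy ε in that norm therefore costs $\mathcal O(\mu\log(1/\varepsilon))$ operations. By Theorem 5.3, no nearly linear bound holds for the exact support.

## 6 Conclusions

We obtained two lower bounds for finding the sparsest solution of a Z-matrix LCP by algebraic computation trees. For $\Delta\ge\mu$, the first shows that the elimination method of [12] is optimal among bounds independent of the order of the matrix. The second shows that a superlinear cost remains for symmetric, well-conditioned matrices of bounded degree. We do not know whether its exponent $3/2$ is optimal.

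Both constructions use an order $n$ much larger than μ, and entries of widely different magnitudes. They do not exclude faster methods when $n$ is comparable to μ, when the data have short binary encodings, or when an approximate solution suffices.
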